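# A sharp $n^{1/3}$ threshold in the joint CLT for quadratic forms in powers of a sample covariance matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $W$ be an $n\times n$ sample covariance matrix and $s$ an independent vector, both built from i.i.d. real entries. For fixed $d$, the forms $s^TW^ms$, $0\le m\le d$, are known to be jointly asymptotically normal. We determine how fast $d$ may grow. If the entries have all moments and the limiting aspect ratio lies in $(0,\infty)\setminus\{1\}$, the joint CLT holds if and only if $d=o(n^{1/3})$, and no other centering or scaling extends this range. For the usual normalization, the obstruction needs only four moments. We give two applications. For Gaussian entries, the same threshold holds in total variation, and we identify the limiting distance when $d\sim\tau n^{1/3}$. Under the assumptions of the main theorem, the first $o(n^{1/3})$ Golub–Kahan–Lanczos coefficients fluctuate jointly like independent Gaussians.

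## 1 Introduction

This paper asks how many quadratic forms in the powers of one random matrix can obey a joint central limit theorem. Let $v_j$ and $v_{jt}$ be i.i.d. real variables with mean $0$, variance $1$ and fourth moment $\nu_4<\infty$. Put
$$s=n^{-1/2}(v_1,\dots,v_n)^T,\qquad S=n^{-1/2}(v_{jt})_{j\le n,\,t\le k},\qquad W=SS^T,$$
where $y=k/n\to y_0\in(0,\infty)$. We study the vector
$$(s^Ts,\ s^TWs,\ \dots,\ s^TW^ds).\tag{1.1}$$

For fixed $d$, Pan, Miao and Jin [14] proved that (1.1) is asymptotically normal. Wang, Su and Yao [19, Proposition 2.4] derived this from their joint CLT for a fixed number of groups of sesquilinear forms. Bai, Miao and Pan [1] treat finitely many analytic functions of $W$, and Yang [20] allows test functions on mesoscopic scales. For the Gaussian ensembles, Dette and Nagel [5] obtain the CLT for finitely many moments from tridiagonal models.

The same forms arise in numerical linear algebra, since (1.1) determines the first steps of the Lanczos algorithm. Paquette and Trogdon [15] prove universal fluctuations for a fixed number of steps. The closest work with growing degree that we know is by Ding and Trogdon [6], who reach roughly $n^{1/6}$ steps for more general populations. Letting the number of vectors grow, rather than the number of matrices, is a different problem, whose basic case is the Wishart–GOE transition [3].

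We show that the exact range for (1.1) is $d=o(n^{1/3})$, when all moments are finite and $y_0\ne1$. In this range the whole standardized vector is within $o_P(1)$ of a Gaussian vector in Euclidean norm. Beyond it, the obstruction is positivity: a form $s^Tq(W)s$ with $q\ge0$ cannot be negative, but its Gaussian approximation can. The idea that polynomials of degree $n^{1/3}$ resolve the spectral edge comes from Feldheim and Sodin [9]. To reach the threshold from below, we need a trace estimate without the usual $n^\epsilon$ loss. We do not settle whether four moments suffice for that direction.

Section 2 contains the threshold and the lower bound. Section 3 states the two applications, which are proved in Section 4. The Appendix proves the trace estimate.

## 2 Main result: the threshold for the joint CLT

Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $n$ or $d$. The Euclidean norm is $|\cdot|$.

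Let $\mu$ be the Marčenko–Pastur law that approximates the spectrum of $W$, with parameter $y=k/n$. It has mass $(1-y)_+$ at $0$ and edges $x_\pm=(1\pm\sqrt y)^2$. In the variable $x=1+y+2\sqrt y\cos\varphi$, its continuous part is $\frac{2y}{\pi x}\sin^2\varphi\,d\varphi$. Its orthonormal polynomials are
$$p_m(x)=\frac{\sin(m+1)\varphi+y^{-1/2}\sin m\varphi}{\sin\varphi}.\tag{2.1}$$
Their generating function is
$$\sum_{m\ge0}p_m(x)u^m=\frac1{(z-x)G},\qquad z=1+y+\sqrt y\,(u+u^{-1}),\quad G=\frac u{u+\sqrt y}.\tag{2.2}$$
Here $G=\int(z-x)^{-1}\mu(dx)$ for $|u|<1$. In particular, $p_m(0)=(-\sqrt y)^m$. For a polynomial $q$, write $\hat q_m=\int qp_m\,d\mu$ and $\|q\|_\mu=|\hat q|$.

The vector (1.1) is an invertible affine image of $F=(F_0,\dots,F_d)$, where
$$F_m=\sqrt{n/2}\,\big(s^Tp_m(W)s-\delta_{m0}\big).$$
In these coordinates, the Gaussian limit of [14, 19] is
$$Z\sim\mathcal N\big(0,\operatorname{diag}(\gamma,1,\dots,1)\big),\qquad\gamma=(\nu_4-1)/2.$$

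**Theorem 2.1.** *Assume that the entries have finite moments of all orders and that $y_0\ne1$. For $d=d_n\ge1$, the following are equivalent.*

*(a) $d=o(n^{1/3})$.*

*(b) $F$ and $Z$ can be coupled so that $|F-Z|\to0$ in probability.*

*(c) For every sequence of nonconstant real polynomials $q_n$ of degree at most $d$, there are numbers $a_n$ and $b_n>0$ with $(s^Tq_n(W)s-a_n)/b_n\Rightarrow\mathcal N(0,1)$.*

The obstruction to (b) needs neither extra assumption. Let $\Phi$ be the standard normal distribution function.

**Theorem 2.2.** *Assume only $\nu_4<\infty$ and $y_0\in(0,\infty)$. There is a deterministic convex polyhedron $\mathcal C\subset\mathbb R^{d+1}$ that always contains $F$ and has the following properties.*

*(i) If $d\ge C$, one of its defining half-spaces $H$ satisfies $\mathbb P(Z\notin H)\ge\Phi(-C\sqrt{n/d^3})$.*

*(ii) If $d/n^{1/3}\to\infty$, then $\operatorname{dist}(Z,\mathcal C)\to\infty$ in probability.*

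*Proof of Theorem 2.2.* For $1\le h\le d/2$, put
$$q^{(h)}(x)=\Big(\sum_{m=0}^hp_m(x_+)p_m(x)\Big)^2.$$
By (2.1), $p_m(x_+)\asymp m+1$, and $|p_m|\le p_m(x_+)$ on the support of $\mu$. For $m\le h$ we also have $p_m\ge p_m(x_+)/2$ on the set $\{\varphi\le1/(h+1)\}$, whose $\mu$-measure is of order $h^{-3}$. Hence
$$\hat q^{(h)}_0\asymp h^3,\qquad\sup_{\operatorname{supp}\mu}q^{(h)}\asymp h^6,\qquad\|q^{(h)}\|_\mu\asymp h^{9/2}.\tag{2.3}$$

Let $\mathbf n_h=\hat q^{(h)}/|\hat q^{(h)}|$. Since $s^Tq^{(h)}(W)s\ge0$,
$$\langle\mathbf n_h,F\rangle\ge-r_h,\qquad r_h=\sqrt{n/2}\,\hat q_0^{(h)}/|\hat q^{(h)}|\asymp\sqrt{n/h^3}.$$
Let $\mathcal C$ be the intersection of these half-spaces. The zeroth coordinate of $\mathbf n_h$ is $O(h^{-3/2})$, so $\langle\mathbf n_h,Z\rangle$ has variance $1+O(h^{-3})$. Taking $h=\lfloor d/2\rfloor$ proves (i).

For $h<h'$, (2.3) gives $0\le\langle\mathbf n_h,\mathbf n_{h'}\rangle\lesssim(h/h')^{3/2}$. In case (ii), fix $J$ and choose $n^{1/3}\ll h_1\ll\dots\ll h_J\le d/2$. The variables $\langle\mathbf n_{h_i},Z\rangle$ converge to $J$ independent standard Gaussians, and $r_{h_i}\to0$. Moreover,
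$$\operatorname{dist}(Z,\mathcal C)\ge\max_i\big(-\langle\mathbf n_{h_i},Z\rangle-r_{h_i}\big).$$
Letting $J\to\infty$ proves (ii). ∎

*Proof of Theorem 2.1.* We first prove that (a) implies (b). By enlarging $d$, we may assume $d\to\infty$.

*Step 1: estimates on $W$.* Lemma 5.1, applied with degree $4d$, gives
$$\Theta:=\sum_{m=1}^{4d}(\operatorname{tr}p_m(W))^2=o_P(n),\qquad\Theta':=\sum_{m=1}^{4d}\sum_{j=1}^np_m(W)_{jj}^2=O_P(\sqrt n).\tag{2.4}$$
By Cauchy–Schwarz, every $q$ of degree at most $4d$ satisfies
$$(\operatorname{tr}q(W)-n\hat q_0)^2\le\|q\|_\mu^2\Theta,\qquad\sum_j(q(W)_{jj}-\hat q_0)^2\le\|q\|_\mu^2\Theta'.$$

Let $K=\sum_{m=1}^dp_m^2$. On $[x_-,x_+]$ we have $K\lesssim d\min(d,1/\sin\varphi)^2$, and $K(0)\lesssim1$ if $y_0<1$. Thus $\int K^2d\mu\lesssim d^3$ and $\int K^4d\mu\lesssim d^9$. Taking $q=p_ap_b$, $q=K^2$ and $q=K$ gives
$$\begin{gathered}\sum_{a,b=1}^d\big(n^{-1}\operatorname{tr}(p_ap_b)(W)-\delta_{ab}\big)^2=o_P(1),\\ \operatorname{tr}K(W)^2=O_P(nd^3),\qquad\sum_jK(W)_{jj}^2=O_P(nd^2).\end{gathered}\tag{2.5}$$

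*Step 2: removal of the diagonals.* For $1\le m\le d$, let $A_m$ be $p_m(W)/\sqrt{2n}$ with its diagonal set to zero. Put $X_m=v^TA_mv$, where $v=\sqrt n\,s$. Then
$$\mathbb E\Big[\sum_{m=1}^d(F_m-X_m)^2\,\Big|\,W\Big]\lesssim(\Theta+\Theta')/n=o_P(1).$$
Set $X_0=F_0/\sqrt\gamma$ if $\gamma>0$. If $\gamma=0$, then $F_0=Z_0=0$ and we omit this coordinate. It remains to compare $X$ with a standard Gaussian vector $Z'$.

The matrix $B=\sum_mA_m^2$ satisfies $0\preceq B\preceq n^{-1}(K(W)+\operatorname{diag}K(W))$. By (2.4) and (2.5),
$$\operatorname{tr}B^2=O_P(d^3/n),\quad\sum_jB_{jj}^2=O_P(d^2/n),\quad\sum_{a,b}(2\operatorname{tr}A_aA_b-\delta_{ab})^2=o_P(1).\tag{2.6}$$

*Step 3: Stein's method.* In Steps 3 and 4, expectations are conditional on $W$. We use the exchangeable-pair argument of Fang and Koike [8].

Let $h$ be 1-Lipschitz. Define
$$h_t(x)=\mathbb Eh\big(e^{-t}x+\sqrt{1-e^{-2t}}\,Z'\big),\qquad f=\int_\epsilon^\infty\big(h_t-\mathbb Eh(Z')\big)\,dt,$$
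where $0<\epsilon<1$. Then $x\cdot\nabla f-\Delta f=h_\epsilon-\mathbb Eh(Z')$. Gaussian integration by parts shows that $\|\nabla^2f\|_{HS}\le C$ and that fourth derivatives of $f$ in unit directions are at most $C\epsilon^{-1/2}$.

Let $D^j$ be the change in $X$ when $v_j$ is replaced by an independent copy, and let $\mathbb E'$ average over these copies. Let $\mathsf c$ be diagonal, with entry $1$ at index $0$ and $1/2$ elsewhere. Then $X=-\mathsf c\sum_j\mathbb E'D^j$, so exchangeability gives
$$\mathbb E[X\cdot\nabla f(X)]=\tfrac12\sum_j\mathbb E\big[\mathsf cD^j\cdot(\nabla f(X+D^j)-\nabla f(X))\big].$$
Write the gradient difference as an integral of $\nabla^2f$ and apply the trapezoidal rule. By exchangeability, the two endpoints contribute equally. With $T=\frac12\sum_j\mathbb E'[\mathsf cD^j(D^j)^T]$, we obtain
$$|\mathbb Eh(X)-\mathbb Eh(Z')|\lesssim\mathbb E\|T-I\|_{HS}+\sqrt{\epsilon(d+\mathbb E|X|^2)}+\epsilon^{-1/2}\sum_j\mathbb E|D^j|^4.\tag{2.7}$$
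By (2.6), $\mathbb E|X|^2=O_P(d)$ and
$$\sum_j\mathbb E|D^j|^4\lesssim n^{-1}+\sum_jB_{jj}^2=O_P(d^2/n).$$
For $\epsilon=d^{3/2}/n$, the last two terms of (2.7) are therefore $O_P(d^{5/4}/\sqrt n)=o_P(1)$.

*Step 4: the matrix $T$.* Let $w_j=((A_mv)_j)_{1\le m\le d}$. It does not depend on $v_j$, and $\mathbb E|w_j|^2=B_{jj}$. The block of $T$ with indices $a,b\ge1$ is
$$(2v^TA_aA_bv)_{a,b}+\sum_j(v_j^2-1)w_jw_j^T.$$
The first matrix has mean $(2\operatorname{tr}A_aA_b)_{a,b}$. The sum of the variances of its entries is $\lesssim\sum_{a,b}\|A_aA_b\|_{HS}^2=\operatorname{tr}B^2$.

Now expand the mean squared Hilbert–Schmidt norm of the second matrix. The terms $i=j$ contribute $O(\sum_jB_{jj}^2)$. For $i\ne j$, write $w_j=a_{ij}v_i+w_j'$, where $a_{ij}=((A_m)_{ij})_m$. The average of $(v_i^2-1)w_jw_j^T$ over $v_i$ has norm $\lesssim|a_{ij}|(|a_{ij}|+|w_j'|)$. The $(i,j)$ term is thus $O(|a_{ij}|^2(B_{ii}+B_{jj}))$, and these terms also sum to $O(\sum_jB_{jj}^2)$.

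Finally, $\mathbb E|T_{00}-1|\lesssim n^{-1/2}$. The rest of row and column $0$ consists of constant multiples of
$$n^{-1/2}\sum_j(v_j^3-v_j+\mathbb Ev_1^3)\,w_j.$$
This vector has second moment $\lesssim n^{-1}(\mathbf 1^TB\mathbf 1+\operatorname{tr}B)\le2(\operatorname{tr}B^2)^{1/2}$.

By (2.6), the right side of (2.7) is $o_P(1)$, uniformly in $h$. Averaging over $W$ shows that the bounded-Lipschitz distance between $F$ and $Z$ tends to zero. This distance controls the Prokhorov distance with constants independent of the dimension, so Strassen's theorem gives (b).

*Step 5: the other implications.* We have $\sqrt{n/2}\,(s^Tq(W)s-\hat q_0)=\langle\hat q,F\rangle$. Let $\Delta(n,d)$ be the supremum of the Kolmogorov distance between $\langle\hat q,F\rangle$ and $\langle\hat q,Z\rangle$ over nonconstant $q$ of degree at most $d$. Property (b) implies $\Delta(n,d)\to0$, and hence (c).

Suppose that (a) fails, so $d\ge\tau n^{1/3}$ along a subsequence for some $\tau>0$. Since (a) implies (b), a diagonal argument gives
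$$\lim_{\tau\downarrow0}\limsup_n\Delta(n,\lfloor\tau n^{1/3}\rfloor)=0.$$
Decrease $\tau$ until this limsup is less than $1/20$. Take $q=q^{(h)}$ with $h=\lfloor\tau n^{1/3}/2\rfloor$, and put $Y_n=s^Tq(W)s/\hat q_0\ge0$.

By (2.3), $Y_n$ is eventually within Kolmogorov distance $1/20$ of a normal law with mean $1$ and variance of order $\tau^3$. Thus, for some $c>0$, both $\mathbb P(Y_n\le1)$ and $\mathbb P(Y_n\ge1+c)$ are at least $1/10$.

If $(Y_n-a_n)/b_n\Rightarrow\mathcal N(0,1)$, positivity forces $a_n/b_n\to\infty$. Then $Y_n/a_n\to1$ in probability, which contradicts these two bounds. So (c) fails. ∎

## 3 Two applications through bidiagonalization

### 3.1 Notation and preliminary facts

Golub–Kahan–Lanczos bidiagonalization of $S$, started at $s/|s|$, produces diagonal entries $\sqrt{\zeta_1},\sqrt{\zeta_3},\dots$ and subdiagonal entries $\sqrt{\zeta_2},\sqrt{\zeta_4},\dots$. It stops at the first zero. With $\zeta_0=|s|^2$, these numbers are the coefficients of the Stieltjes continued fraction:
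$$s^T(z-W)^{-1}s=f_0,\qquad f_m=\frac{\zeta_m}{z(1-f_{m+1})}.\tag{3.1}$$
Let $\sigma_m=1$ for even $m$ and $\sigma_m=\sqrt y$ for odd $m$. Put
$$e_m=\frac{\zeta_m-\sigma_m^2}{\sigma_m},\qquad\theta_\pm=\frac{1\pm y^{-1/2}}2,$$
so that $1/\sigma_m=\theta_++(-1)^m\theta_-$.

For Gaussian entries and $m<2\min(n,k)$, the $\zeta_m$ are independent, and $n\zeta_m$ is chi-square with $n\sigma_m^2-\lfloor m/2\rfloor$ degrees of freedom [7].

### 3.2 Application 1: total variation and the critical window

Given $\theta\in\mathbb R$, $\tau>0$ and a Brownian motion $B$, let $V(t)=\sqrt2B(t)-\theta t^2/4$. For $\lambda\in\mathbb C$, solve backwards
$$d\mathsf P=\lambda\mathsf P\,dt-\mathsf Q\,dV,\qquad d\mathsf Q=\theta\mathsf P\,dt,\qquad\mathsf P(\tau)=0,\quad\mathsf Q(\tau)=1.\tag{3.2}$$
This is understood pathwise, as a linear ODE for $(\mathsf P+V\mathsf Q,\mathsf Q)$. Define $\alpha$ by
$$\int_0^\infty e^{-\lambda t}\alpha(t)\,dt=\frac{\mathsf P(0)}{\mathsf Q(0)}-\int_0^\tau e^{-\lambda t}dV(t)\qquad(\operatorname{Re}\lambda\text{ large}).\tag{3.3}$$
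For the values of $\theta$ used below, the proof shows that $\alpha$ exists, is locally square integrable and is non-anticipating on $[0,\tau]$. Set
$$\beta(t)=\frac{\alpha(t)-\theta t/2}{\sqrt2},\qquad\Lambda(\theta,\tau)=\int_0^\tau\beta\,dB+\frac12\int_0^\tau\beta^2dt.$$

**Theorem 3.1.** *Let the entries be Gaussian, let $y_0\in(0,\infty)$, and suppose that $d/n^{1/3}\to\tau\in[0,\infty]$. Then $d_{TV}(F,Z)$ tends to $0$ if $\tau=0$ and to $1$ if $\tau=\infty$. For $0<\tau<\infty$,*
$$d_{TV}(F,Z)\longrightarrow\mathbb E\big(1-e^{-\Lambda_+-\Lambda_-}\big)_+\in(0,1),$$
*where $\Lambda_\pm$ are independent and distributed as $\Lambda\big(\tfrac12(1\pm y_0^{-1/2}),\tau\big)$.*

**Remark 3.2.** Each soft edge contributes one term. At a hard edge, $y_0=1$, we have $\Lambda_-=0$. The function $w=e^{-\lambda t/2}\mathsf Q$ satisfies
$$-w''+(\theta^2t/2-\sqrt2\,\theta B')w=-\lambda^2w/4.$$
For $\theta\neq0$ this is a rescaling of the real stochastic Airy operator [17]. Up to normalization, $V'+\alpha$ is its $A$-amplitude in the sense of Simon [18].

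### 3.3 Application 2: joint fluctuations of the Lanczos coefficients

**Theorem 3.3.** *Assume that the entries have all moments, $y_0\ne1$ and $d=o(n^{1/3})$. With probability tending to one, $\zeta_0,\dots,\zeta_d$ are positive. They can be coupled with $Z$ so that*
$$\sum_{m=0}^d\Big(\sqrt{\frac n2}\,\frac{\zeta_m-\sigma_m^2}{\sigma_m}-Z_m\Big)^2\longrightarrow0\quad\text{in probability}.$$

**Remark 3.4.** The $\zeta_m$ are nonlinear functions of (1.1), so Theorem 2.2 does not apply to them. We do not claim that the range in Theorem 3.3 is optimal.

## 4 Proofs of Theorems 3.1 and 3.3

### 4.1 From the coefficients to the forms

Put $\bar f_m=u/(u+\sqrt y)$ for even $m$ and $\bar f_m=\sqrt yu/(1+\sqrt yu)$ for odd $m$. These solve the recursion (3.1) with $\zeta_m=\sigma_m^2$, and $\bar f_{m+1}/(1-\bar f_{m+1})=u\sigma_{m+1}/\sigma_m$. Write $f_m=\bar f_m(1+\chi_m/\sigma_m)$. Then (3.1) and (2.2) become the power series identities
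$$\chi_m=\frac{e_m+u\chi_{m+1}}{1-u\chi_{m+1}/\sigma_m},\qquad\chi_0=\sqrt{2/n}\sum_mF_mu^m.\tag{4.1}$$

Let $\pi_m=\prod_{j<m}(1+e_j/\sigma_j)$. By induction, the coefficient of $u^m$ in $\chi_0$ is
$$\pi_me_m+\text{a polynomial in }e_0,\dots,e_{m-1}.\tag{4.2}$$
Thus $\sqrt{2/n}\,F=\mathcal M(e)$ for a triangular polynomial map $\mathcal M$ of $e=(e_0,\dots,e_d)$.

To compute $\mathcal M$, we may set $\chi_{d+1}=0$. Then $\chi_m=P_m/Q_m$, where
$$P_m=e_mQ_{m+1}+uP_{m+1},\qquad Q_m=Q_{m+1}-uP_{m+1}/\sigma_m,\tag{4.3}$$
with $P_{d+1}=0$ and $Q_{d+1}=1$. These polynomials have degree at most $d$, and $Q_m(0)=1$. Define
$$N=P_0-Q_0\sum_{m=0}^de_mu^m.$$
The vector $\mathcal M(e)-e$ consists of the first $d+1$ coefficients of $N/Q_0$. In this section, $\|\cdot\|$ is the $\ell^2$ norm of the coefficients, and $\kappa(u)=|1-u^2|+1/d$.

**Lemma 4.1.** *Let $d^3\lesssim n$. Let $e_0,\dots,e_d$ be any independent variables with $|\mathbb Ee_m|\lesssim d/n$ and $\|e_m-\mathbb Ee_m\|_{L^4}\lesssim n^{-1/2}$. For fixed $L\geq0$ and $e^{-L/d}\le|u|\le1$,*
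$$\big\|\max_m|Q_m(u)-1|\big\|_{L^4}\le\frac{C_L}{\kappa}\sqrt{\frac dn},\qquad\|N(u)\|_{L^2}\le\frac{C_L}\kappa\,\frac dn.\tag{4.4}$$
*For $L>0$, with probability at least $1-C/L$ we have $|Q_0|\ge1/2$ on $|u|\le e^{-L/d}$. Moreover,*
$$\begin{gathered}\max_m\|Q_m-1\|=O_P(d/\sqrt n),\qquad\max_m|\pi_m-1|=O_P(\sqrt{d/n}),\\|\mathcal M(e)-e|=O_P(d^{3/2}/n).\end{gathered}\tag{4.5}$$

*Proof.* For $w\in\{u,1,-1\}$, let $Y_m^w=\sum_{j\ge m}w^je_jQ_{j+1}$, and put $Y_m^*=\max_w\max_{i\ge m}|Y_i^w|$. The variable $e_j$ is independent of $e_{j+1},\dots,e_d$, which determine $Q_{j+1}$. Burkholder's inequality for the centered part and Cauchy–Schwarz for the drift give
$$\|Y_m^*\|_{L^4}^2\lesssim\Big(\frac1n+\frac{d^3}{n^2}\Big)\sum_{j>m}\|Q_j(u)\|_{L^4}^2\lesssim\frac1n\sum_{j>m}\|Q_j(u)\|_{L^4}^2.$$
By (4.3), $P_m=u^{-m}Y_m^u$. Summing geometric series yields
$$Q_m-1=-\sum_{i\ge m}\frac{uP_{i+1}}{\sigma_i}=-u\theta_+\frac{Y_m^1-P_m}{1-u}+u\theta_-\frac{Y_m^{-1}-(-1)^mP_m}{1+u}.$$
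The two expressions together give $|Q_m-1|\le C_LY_m^*/\kappa$.

Since $d/(n\kappa^2)\le d^3/n\lesssim1$, Gronwall's inequality bounds $\|Q_m(u)\|_{L^4}$. This proves the first part of (4.4). For the second part, write
$$N=\sum_ju^je_j(Q_{j+1}-1)-(Q_0-1)\sum_ju^je_j.$$
Apply the same martingale bound to the first term and Hölder's inequality to the second.

The integral of $\kappa^{-2}$ over the unit circle is $O(d)$. By Parseval's identity,
$$\mathbb E\max_m\|Q_m-1\|^2\lesssim d^2/n,\qquad\mathbb E\|N\|^2\lesssim d^3/n^2.\tag{4.6}$$
On $|u|\le e^{-L/d}$, Cauchy–Schwarz gives $|Q_0-1|\le\|Q_0-1\|\sqrt{d/(2L)}$. This is at most $1/2$ with probability at least $1-C/L$. On that event, Parseval's identity on $|u|=e^{-L/d}$ gives $|\mathcal M(e)-e|\le2e^L\|N\|$.

Finally, $\log\pi_m=\sum_{j<m}e_j/\sigma_j+O_P(d/n)$ uniformly in $m$. Kolmogorov's inequality gives the bound on $\pi_m$. ∎

### 4.2 Proof of Theorem 3.1

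The case $\tau=\infty$ follows from Theorem 2.2(ii). Assume that $\tau<\infty$.

*Step 1: the likelihood ratio.* A standardized chi-square variable with $\nu$ degrees of freedom has squared Hellinger distance $O(1/\nu)$ from $\mathcal N(0,1)$. Also $\operatorname{Var}e_m=(2/n)(1+O(d/n))$. At a cost $o(1)$ in total variation, we may therefore take
$$\sqrt{n/2}\,e_m=\xi_m+\mu_m,\qquad\mu_m=-\frac{\lfloor m/2\rfloor}{\sigma_m\sqrt{2n}},$$
with $\xi_m$ i.i.d. standard Gaussian, and $F=\sqrt{n/2}\,\mathcal M(e)$.

By (4.2), $F_m=\pi_m\xi_m+b_m$, where $\pi_m$ and $b_m$ depend only on $\xi_0,\dots,\xi_{m-1}$. By (4.5), $\sum_m(\pi_m-1)^2=O_P(d^2/n)=o_P(1)$. It follows that, in Euclidean norm,
$$b=(\mu_m)_{m\le d}+\sqrt{n/2}\,(\mathcal M(e)-e)+o_P(1).\tag{4.7}$$
In particular, $|b|=O_P(\sqrt{d^3/n})+o_P(1)$.

Almost surely all $\pi_m$ are nonzero, so $F_0,\dots,F_{m-1}$ determine $\xi_0,\dots,\xi_{m-1}$. The log likelihood ratio of the law of $F$ to that of $Z$, evaluated at $F$, is thus
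$$\Lambda_n=\sum_m\Big(\frac{F_m^2-\xi_m^2}2-\log|\pi_m|\Big)=\sum_mb_m\xi_m+\frac12|b|^2+o_P(1).$$
The omitted terms are $O(\sum(\pi_m-1)^2)$ and the two martingales $\frac12\sum(\pi_m^2-1)(\xi_m^2-1)$ and $\sum(\pi_m-1)b_m\xi_m$. The predictable variations of both tend to zero in probability.

We have $d_{TV}(F,Z)=\mathbb E(1-e^{-\Lambda_n})_+$. If $\tau=0$, then $|b|\to0$, so $\Lambda_n\to0$ in probability. This settles that case.

*Step 2: the limit at the two edges.* Let $\tau>0$ and $\ell=n^{1/3}$. The processes $\ell^{-1/2}\sum_{j<t\ell}(\pm1)^j\xi_j$ converge to independent Brownian motions $B_\pm$. By Skorokhod's theorem, we may assume almost sure uniform convergence. In the limits below, $\theta_\pm$ is evaluated at $y_0$.

The sums $V_m=\ell\sum_{j<m}(\pm1)^je_j$, with $m=\lfloor t\ell\rfloor$, converge uniformly to $V_\pm(t)=\sqrt2B_\pm(t)-\theta_\pm t^2/4$. Take $u=\pm e^{-\lambda/\ell}$, and set $\mathsf P_m=\ell(\pm1)^mP_m$ and $U_m=\mathsf P_m+V_mQ_m$. Then (4.3) reads
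$$\begin{aligned}Q_{m+1}-Q_m&=\frac{(\pm1)^m}{\ell\sigma_m}e^{-\lambda/\ell}\,\mathsf P_{m+1},\\U_{m+1}-U_m&=(1-e^{-\lambda/\ell})\mathsf P_{m+1}+V_m(Q_{m+1}-Q_m).\end{aligned}$$
This is a linear scheme for $(U,Q)$ with step $1/\ell$ and bounded coefficients. The factor $(\pm1)^m/\sigma_m$ averages to $\theta_\pm$. By Gronwall's inequality and the Arzelà–Ascoli theorem, the scheme converges to (3.2), locally uniformly in $\lambda$. In particular,
$$Q_0\to\mathsf Q_\pm(0),\qquad\ell N\to\mathsf N_\pm:=\mathsf P_\pm(0)-\mathsf Q_\pm(0)\int_0^\tau e^{-\lambda t}dV_\pm.$$

*Step 3: convergence of the drift.* Write $N=\sum N_mu^m$. The step functions $t\mapsto\ell^2(\pm1)^mN_m$, $m=\lfloor t\ell\rfloor$, have uniformly bounded support. By (4.6), their mean squared $L^2$ norms are bounded. Fatou's lemma and weak compactness show that $\mathsf N_\pm$ is almost surely the Laplace transform of an $L^2$ function.

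Fix $L$ and put $a=2L/\tau$. By Lemma 4.1 and Step 2, with probability at least $1-C/L$ we have $|\mathsf Q_\pm(0)|\ge1/2$ on $\operatorname{Re}\lambda\ge a$. The Paley–Wiener theorem then gives $\alpha_\pm$ as in (3.3), with $e^{-at}\alpha_\pm\in L^2$. Since $L$ is arbitrary, $\alpha_\pm$ exists almost surely.

The circle $|u|=e^{-a/\ell}$ consists of the two arcs $u=\pm e^{-(a+ix)/\ell}$, $|x|\le\pi\ell/2$. On these arcs, (4.4) gives $\mathbb E|\ell N|^2\le C_L/(1+x^2)$. Hence $\ell N\to\mathsf N_\pm$ in $L^2(dx)$, in probability. The quotients $\ell N/Q_0$ converge in the same sense, outside events of probability at most $C/L$.

Apply Plancherel's theorem, let $L\to\infty$, and use (4.7). This gives
$$\sum_{m\le d}\Big|b_m-\sqrt\ell\int_{m/\ell}^{(m+1)/\ell}\big(\beta_++(-1)^m\beta_-\big)\,dt\Big|^2\to0\quad\text{in probability}.\tag{4.8}$$
Here we used that the sequence $\sqrt\ell\int_{m/\ell}^{(m+1)/\ell}(\alpha_++(-1)^m\alpha_-)$ has rescaled generating function converging in $L^2$, on the two arcs, to the Laplace transforms of $\alpha_\pm$. This holds for smooth compactly supported functions and extends by density. In particular, $|b|^2\to\int_0^\tau(\beta_+^2+\beta_-^2)\,dt$.

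*Step 4: the stochastic integral.* The increments of $(B_+,B_-)$ after time $t$ are independent of $(B_\pm,\beta_\pm)$ on $[0,t]$, because the corresponding property holds before the limit. So $\beta_\pm$ is non-anticipating.

Divide $\{0,\dots,d\}$ into blocks of even length about $\epsilon\ell$. On each block, replace $b$ by the combination of $1$ and $(-1)^m$ that best fits $b$ on the preceding block. Use zero on the first block. The resulting sequence $b^\epsilon$ is predictable.

By (4.8), $|b-b^\epsilon|\to0$ in probability as $n\to\infty$ and then $\epsilon\to0$. Lenglart's inequality gives the same conclusion for $\sum(b_m-b_m^\epsilon)\xi_m$. For fixed $\epsilon$, the sum $\sum b_m^\epsilon\xi_m$ converges to the corresponding elementary stochastic integrals. Therefore
$$\sum_mb_m\xi_m\to\int_0^\tau\beta_+dB_++\int_0^\tau\beta_-dB_-,$$
and $\Lambda_n\to\Lambda_++\Lambda_-$ in probability.

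Bounded convergence proves the formula. The limit is less than $1$ because $\Lambda_\pm$ are finite. It is positive by Theorem 2.2(i). ∎

### 4.3 Proof of Theorem 3.3

Use the coupling of Theorem 2.1. In this proof, $e$ denotes the vector $\sqrt{2/n}\,Z$, to which Lemma 4.1 applies. We claim that
$$\sup_{|h|\le n^{-1/2}}|\mathcal M(e+h)-e-h|=o_P(n^{-1/2}).\tag{4.9}$$

Work with power series modulo $u^{d+1}$. The norm $\|f\|_*=\sqrt{d+1}\,\|f\|$ is submultiplicative, because it dominates the $\ell^1$ norm. By (4.5), there is a sequence $\delta_n\to0$, with $\delta_n\ge\sqrt{d^3/n}$, such that
$$\max_m\|Q_m-1\|_*+\max_m|\pi_m-1|\le\delta_n$$
with probability tending to one. We work on this event.

Mark the quantities associated with $e+h$ by a tilde, and put $\Delta_m=\tilde\chi_m-\chi_m$. Let $a_m=1-u\chi_{m+1}/\sigma_m=Q_m/Q_{m+1}$. Equation (4.1) gives
$$\Delta_m=\frac{h_m}{\tilde a_m}+\frac{(1+e_m/\sigma_m)\,u\Delta_{m+1}}{a_m\tilde a_m},\qquad\frac{\tilde Q_i}{Q_i}=\prod_{j\ge i}\Big(1-\frac{u\Delta_{j+1}}{\sigma_ja_j}\Big).$$
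Iterating the first identity,
$$\Delta_m=\sum_{i\ge m}h_iu^{i-m}\,\frac{\pi_i}{\pi_m}\,\frac{Q_i\tilde Q_{i+1}}{Q_m\tilde Q_m}.\tag{4.10}$$

Suppose that $\|\Delta_j\|\le2n^{-1/2}$ for all $j>m$. Then $\sum_{j>m}\|\Delta_j\|_*\lesssim\delta_n$, so $\|\tilde Q_i-1\|_*\lesssim\delta_n$ for all $i\ge m$. The last fraction in (4.10) therefore differs from $1$ by $O(\delta_n/\sqrt{d+1})$ in $\ell^2$. Consequently,
$$\Big\|\Delta_m-\sum_{i\ge m}h_iu^{i-m}\Big\|\lesssim\delta_n|h|+\frac{\delta_n}{\sqrt{d+1}}\sum_i|h_i|\lesssim\delta_n|h|.$$
This closes a backward induction starting from $\Delta_{d+1}=0$. At $m=0$, together with (4.5), it proves (4.9).

Since $|F-Z|=o_P(1)$, the continuous map
$$h\mapsto\sqrt{2/n}\,(F-Z)-\big(\mathcal M(e+h)-e-h\big)$$
sends the ball $|h|\le n^{-1/2}$ into a concentric ball of radius $o_P(n^{-1/2})$. With probability tending to one, Brouwer's theorem gives a fixed point. It satisfies $|h|=o_P(n^{-1/2})$ and $\mathcal M(e+h)=\sqrt{2/n}\,F$.

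The numbers $\sigma_m^2+\sigma_m(e_m+h_m)$ are all positive with probability tending to one. By (4.2) and induction on $m$, they are then the actual coefficients $\zeta_m$. The sum in the theorem equals $n|h|^2/2=o_P(1)$. ∎

## 5 Appendix

Throughout this section, the entries have all moments and $y_0\ne1$.

**Lemma 5.1.** *If $d\to\infty$ and $d=o(n^{1/3})$, then*
$$\sum_{m=1}^d(\operatorname{tr}p_m(W))^2=o_P(n),\qquad\sum_{m=1}^d\sum_jp_m(W)_{jj}^2=O_P(\sqrt n).$$

We use two known results. Let $R=(z-W)^{-1}$, $g=n^{-1}\operatorname{tr}R$, $\eta=|\operatorname{Im}z|$, and
$$\mathcal G=\begin{pmatrix}zI_n&-S\\-S^T&I_k\end{pmatrix}^{-1},\qquad\Pi=\begin{pmatrix}GI_n&0\\0&(1-G)^{-1}I_k\end{pmatrix}.$$
Write $X\prec Y$ if $\mathbb P(|X|>n^\epsilon Y)\le n^{-D}$ for all fixed $\epsilon,D>0$ and all large $n$.

* **Local law** ([11, Theorem 3.6], with identity population). Uniformly for $c\le|z|\le C$ and $\eta\ge n^{-9/10}$,
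$$\max_{a,b}|\mathcal G_{ab}-\Pi_{ab}|\prec\sqrt{\frac{|\operatorname{Im}G|}{n\eta}}+\frac1{n\eta},\qquad g-G\prec\frac1{n\eta}.\tag{5.1}$$
* **Edge bound** (edge universality [11, 16], with the Gaussian case [9, 10]). The largest and the $\min(n,k)$-th largest eigenvalues of $W$ are $x_\pm+O_P(n^{-2/3})$.

The factor $n^\epsilon$ in (5.1) is too large when $d$ is close to $n^{1/3}$. We remove it by a second-moment loop equation. This step follows ideas in [2, 4], with the cumulant expansion used as in [12, 13].

*Proof. Step 1: reduction to a circle.* Let $r=e^{-1/d}$. By the edge bound, with probability tending to one the nonzero eigenvalues of $W$ lie within $o(d^{-2})$ of $[x_-,x_+]$, and zero eigenvalues occur only if $y_0<1$. On this event, $\sum_mp_m(W)u^m=R/G$ is analytic in a neighborhood of $|u|\le r$.

Let $w(u)=(r^2-u^2)/(1-u^2)$. On $|u|=r^2$ we have $|w|\ge c$. Circle means of $|w^{20}D|^2$ increase with the radius. Hence any $D=\sum D_mu^m$ analytic on $|u|\le r$ satisfies
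$$\sum_{m\le d}|D_m|^2\lesssim\int_{|u|=r^2}|w^{20}D|^2\,d\varphi\le\int_{|u|=r}|w^{20}D|^2\,d\varphi,\tag{5.2}$$
where $\varphi=\arg u$. We apply this to $D=n(g-G)/G$ and to $D=(R_{jj}-G)/G$.

On $|u|=r$, put $\varrho=|w|\lesssim1$, $\kappa=|1-u^2|+1/d$ and $\delta=|g-G|$. Then
$$|G|\asymp|z|\asymp1,\qquad|\operatorname{Im}G|\asymp|\sin\varphi|\asymp\varrho\kappa,\qquad\eta\asymp\varrho\kappa/d.$$
Where $\varrho<n^{-1/10}$, the bound $\|R\|\le1/\eta$ gives $n\varrho^{40}\|R-GI\|^2=O(1/n)$. This part of the circle is negligible for both claims.

From now on $\varrho\ge n^{-1/10}$, so (5.1) applies. Put $\Psi=\varrho^{-1}\sqrt{d/n}$. Since $\sqrt{d/n}\le1/d\le\kappa$,
$$\max_{a,b}|\mathcal G_{ab}-\Pi_{ab}|\prec\Psi\lesssim\min(1,\kappa/\varrho),\qquad\delta\prec\frac d{n\varrho\kappa}\lesssim\frac\kappa\varrho.\tag{5.3}$$
By (5.2), the second sum in the lemma is $O_P(n^\epsilon d)$ for every $\epsilon>0$. This proves the second claim.

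*Step 2: deterministic stability.* Let $\tilde G=1/(1+\sqrt yu)$ and
$$\Xi=zg-1-g(y-1+zg)=-z(g-G)(g-\tilde G).$$
We have $|G-\tilde G|\asymp\kappa$. The imaginary parts of $g$ and $\tilde G$ have opposite signs, so $|g-\tilde G|\gtrsim\varrho\kappa$. Also $|g-\tilde G|\ge\delta-C\kappa$. Therefore
$$\varrho\,\delta(\kappa+\delta)\lesssim|\Xi|\lesssim\delta(\kappa+\delta),\qquad|\partial\Xi/\partial g|\lesssim\kappa+\delta.\tag{5.4}$$

*Step 3: the loop equation.* Let $j$ and $t$ index the first and second blocks of $\mathcal G$, and write $\partial=\partial/\partial S_{jt}$. Then
$$\partial\mathcal G_{ab}=\mathcal G_{aj}\mathcal G_{tb}+\mathcal G_{at}\mathcal G_{jb},\qquad zg-1=\frac1n\sum_{j,t}S_{jt}\mathcal G_{jt},\qquad\frac1n\sum_t\mathcal G_{tt}=y-1+zg.$$
For $x=S_{jt}$, Taylor's formula gives
$$\mathbb E[xf(x)]=\frac1n\mathbb Ef'(x)+\frac{\mathbb Ex^3}2\mathbb Ef''(x)+O\Big(\mathbb E\big[(x^4+n^{-2})\sup_{|x'|\le|x|}|f'''(x')|\big]\Big).$$
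Taking $f=\mathcal G_{jt}\bar\Xi$ and summing, we get
$$\mathbb E|\Xi|^2=\frac1{n^2}\sum_{j,t}\mathbb E\big[\mathcal G_{jt}^2\bar\Xi+\mathcal G_{jt}\,\partial\bar\Xi\big]+\mathcal E,\tag{5.5}$$
where $\mathcal E$ collects the terms with $f''$ and $f'''$.

Let $\Gamma=(\kappa+\delta)/(n\eta)$. We have $\mathcal G_{jt}=(RS)_{jt}$ and $\partial g=2(R^2S)_{jt}/n$. Since $\operatorname{tr}RR^*=n|\operatorname{Im}g|/\eta$,
$$n^{-2}\sum_{j,t}|\mathcal G_{jt}|^2=n^{-2}\operatorname{tr}(WRR^*)\lesssim\Gamma.$$
Together with $\|R\|\le1/\eta$ and (5.4), this bounds the two main terms of (5.5) by $C\,\mathbb E[\Gamma|\Xi|]$ and $C\,\mathbb E\Gamma^2$. Hence, with no factor $n^\epsilon$,
$$\mathbb E|\Xi|^2\lesssim\mathbb E\Gamma^2+|\mathcal E|.\tag{5.6}$$

*Step 4: the error term.* Ward's identity and (5.3) give, for every index $a$,
$$\frac1n\sum_{i\le n}|\mathcal G_{ia}|^2=\frac{|\operatorname{Im}\mathcal G_{aa}|}{n\eta}\prec\Psi^2.$$
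Thus $\partial^qg\prec\Psi^2$ for $q=1,2,3$. By (5.3) and (5.4), $\Xi\prec\Psi^2$ and $\partial^q\Xi\prec\kappa\Psi^2/\varrho$. Every term of $\partial^2\mathcal G_{jt}$ contains a factor $\mathcal G_{jt}\prec\Psi$. It follows that
$$f''\prec\kappa\Psi^2/\varrho,\qquad f'''\prec\Psi^2/\varrho.$$

These bounds hold uniformly when $S_{jt}$ is replaced by any $x'$ with $|x'|\le|S_{jt}|$. Indeed, $S_{jt}\prec n^{-1/2}$, so by the resolvent expansion the entries of $\mathcal G$ change by $O_\prec(n^{-1/2})$ and $g$ changes by $O_\prec(n^{-1/2}\Psi^2)$. The exceptional events are negligible in expectation because $\|\mathcal G\|\lesssim1/\eta$. Since $\kappa\ge n^{-1/2}$, for every $\epsilon>0$,
$$|\mathcal E|\lesssim n^\epsilon\big(n^{-1/2}\kappa+n^{-1}\big)\Psi^2/\varrho\lesssim n^{\epsilon-3/2}\,d\,\kappa\,\varrho^{-3}.$$

*Step 5: conclusion.* By (5.4) and (5.6),
$$\varrho^2\,\mathbb E[\delta^2(\kappa+\delta)^2]\lesssim(n\eta)^{-2}\,\mathbb E(\kappa+\delta)^2+|\mathcal E|.$$
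For a large constant $L$, the contribution of $\{\delta>L/(\varrho n\eta)\}$ to the first term on the right can be absorbed on the left. On the complementary event, $\kappa+\delta\lesssim\kappa/\varrho^2$. Therefore
$$\mathbb E\delta^2\lesssim\varrho^{-8}\Big(\frac{d^2}{n^2\kappa^2}+\frac{n^\epsilon d}{n^{3/2}\kappa}\Big).$$
Now $\int\kappa^{-2}d\varphi\lesssim d$ and $\int\kappa^{-1}d\varphi\lesssim\log d$. By (5.2),
$$\sum_{m=1}^d(\operatorname{tr}p_m(W))^2=O_P\big(d^3+n^{1/2+\epsilon}d\log d\big).$$
For $\epsilon<1/6$, this is $o_P(n)$. ∎
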